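# Server Cloud Scheduling with Duplication

Claude

*Autonomous unpublished manuscript*

**Abstract.** Take a task graph with $n$ jobs that must be processed by one sequential server and an unbounded but costly cloud. Each edge carries a delay that applies when data moves between the two. We ask how the approximability of this Server Cloud Scheduling problem changes if a job may run on both sides. For arbitrary task graphs, processing times and delays, we compute a schedule with duplication that exceeds the budget by a factor of at most $1+\varepsilon$ and the optimal makespan by a factor $O(\varepsilon^{-1}\log n)$. For fixed $\varepsilon$ and a fixed number of distinct delays, the makespan factor is constant. The logarithm is nearly tight: unless NP has quasi-polynomial time algorithms, no factor $(\log n)^{1-\gamma}$ with $\gamma>0$ is achievable, even with an unlimited budget. Under the same assumption, the problem without duplication has no $2^{(\log n)^{1-\gamma}}$-approximation.

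## 1 Introduction

Sending a result to another machine can take longer than computing it there a second time. For this reason, job duplication has been part of the theory of scheduling with communication delays since the work of Papadimitriou and Yannakakis [16]. A more recent model with delays is the Server Cloud Scheduling problem of Maack, Meyer auf der Heide and Pukrop [11]. In it, a local machine is supported by a cloud that charges for processing time. Their guarantees for arbitrary delays need a narrow or highly structured task graph, and they leave the general case open, with or without resource augmentation.

Their model processes every job exactly once, although nothing in the application prevents running a job both locally and remotely. A second copy is not free, since it uses either server time or money. We ask whether the option of paying for it makes general task graphs approximable, and how well. The answer is that, with a little slack in the budget, the best achievable factor for the makespan is $(\log n)^{1\pm o(1)}$, unless NP has quasi-polynomial time algorithms.

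### 1.1 Problem

An instance consists of a directed acyclic graph $G=(\mathcal J,E)$ with $n$ jobs, a unique source $\mathcal S$ and a unique sink $\mathcal T$. There are two *sides*, the server $s$ and the cloud $c$. Job $j$ has processing time $p_\ell(j)\in\mathbb N_0$ on side $\ell$, and edge $(i,j)$ has a delay $c(i,j)\in\mathbb N_0$. The source and the sink take no time and can only be processed on the server.

A *schedule with duplication* consists of sets $\mathcal J^s,\mathcal J^c$ with $\mathcal J^s\cup\mathcal J^c=\mathcal J$, together with a completion time $C^\ell(j)\ge p_\ell(j)$ for each $j\in\mathcal J^\ell$. We say that such a job has a *copy* on side $\ell$. The schedule is valid if the following holds.

a) The server copies are processed one after another, without preemption.

b) For every edge $(i,j)$ and every side $\ell$ with $j\in\mathcal J^\ell$, writing $\bar\ell$ for the other side, at least one of the following is true:

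- The edge is served *locally*: $i\in\mathcal J^\ell$ and $C^\ell(i)\le C^\ell(j)-p_\ell(j)$.
- The edge is served *remotely*: $i\in\mathcal J^{\bar\ell}$ and $C^{\bar\ell}(i)+c(i,j)\le C^\ell(j)-p_\ell(j)$.

The *makespan* is the largest completion time, and the *cost* is $\sum_{j\in\mathcal J^c}p_c(j)$. One may minimize the makespan under a budget $b$, or the cost under a deadline $d$. We call this problem $SCS^{dup}$. The problem $SCS$ of [11] additionally requires $\mathcal J^s\cap\mathcal J^c=\emptyset$.

Logarithms have base 2, and $\mathrm{QP}=\mathrm{DTIME}(2^{\mathrm{polylog}\,n})$. In all reductions, unspecified processing times and delays are $0$. Jobs left without a predecessor receive an edge from $\mathcal S$, and jobs left without a successor receive an edge to $\mathcal T$.

### 1.2 Results

Section 2 contains two short reductions that show what one can hope for. Under the assumptions listed in Table 1, a polylogarithmic guarantee for the makespan is impossible if duplication is forbidden. It is also impossible if the budget must be met exactly.

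In Section 3 we show that relaxing both requirements suffices. Let $\kappa$ be the minimum of $\lceil\log n\rceil+2$ and the number of distinct positive delays. For $\varepsilon\in(0,1]$, we find a schedule with duplication of cost at most $(1+\varepsilon)b$ whose makespan is within a factor $(24\kappa+19)/\varepsilon$ of the optimum for budget $b$. The optimum may itself use duplication, so the bound also holds against the optimum of $SCS$.

In Section 4 we prove that the dependence on $n$ and on $\kappa$ is nearly optimal, even if the cloud is free. Section 5 transfers both bounds to two unrelated machines. It also shows that no comparable guarantee is possible for two clouds with context-dependent delays.

**Table 1.** Overview. Here $\gamma>0$ is any constant, and factors refer to the makespan unless stated otherwise.

| Setting | Algorithmic result |
|---|---|
| $SCS^{dup}$, cost at most $(1+\varepsilon)b$ | $O(\varepsilon^{-1}\log n)$ |
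| the same, with $\kappa\ge1$ distinct positive delays | $O(\varepsilon^{-1}\kappa)$ |
| $SCS^{dup}$ without budget, or two unrelated machines with duplication | $O(\log n)$ |

| Setting | Excluded factor | Assumption |
|---|---|---|
| $SCS^{dup}$ without budget, or two unrelated machines with duplication | $(\log n)^{1-\gamma}$ | $\mathrm{NP}\not\subseteq\mathrm{QP}$ |
| $SCS^{dup}$ without budget, large constant $\kappa$ | $\kappa^{1-\gamma}$ | $\mathrm P\ne\mathrm{NP}$ |
| $SCS$ without budget | $2^{(\log n)^{1-\gamma}}$ | $\mathrm{NP}\not\subseteq\mathrm{QP}$ |
| $SCS^{dup}$ with a strict budget | $2^{(\log n)^{1-\gamma}}$ | Almost-ETH |

### 1.3 Related Work

The closest work is [11]. Among other results, it gives an FPTAS for the makespan when the cuts separating finished from unfinished jobs have constant size, and a $(2+\varepsilon)$-approximation for extended chains. Its polynomial-time algorithms for arbitrary graphs need identical machines, and either no delays or unit sizes and delays.

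Ait Aba, Munier Kordon and Pallez [1] show NP-hardness for two unbounded platforms without duplication. If all platforms are unbounded and there is no budget, then duplication makes the problem polynomial, because every job can be run everywhere as early as possible. This was exploited by Barthou and Jeannot [3]. Bhattacharya, Banerjee and De [4] likewise use duplication to obtain a polynomial algorithm for offloading. Our recurrence (6) is of this type. The difficulty here is to decide which copies one can afford, and we know of no earlier guarantee for duplication with a sequential server and a budget.

On unboundedly many identical machines, duplication allows a 2-approximation [16]. Without duplication, Davies et al. [6] prove almost logarithmic hardness for edge-dependent delays. For boundedly many related machines, polylogarithmic guarantees with duplication are known for a uniform delay (Maiti et al. [12]) and for sums of job and machine delays (Rajaraman, Stalfa and Yang [18]). These results cover neither unrelated processing times nor arbitrary edge delays. Papp, Böhnlein and Yzelman [17] study duplication in the BSP model.

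We borrow several tools. Variables for the first copy and for the existence of a copy appear in [18]. The round-or-cut method goes back to Carr et al. [5], and list scheduling with delays to Graham [7] and to Munier, Queyranne and Schulz [15]. Section 2.1 follows the pattern of the hardness proof for label cuts by Zhang et al. [19]. The link between duplication and dense subgraphs used in Section 2.2 also occurs in [17, 18]. Our main lower bound starts from a theorem of Guruswami and Lee [9]. Structured hypergraph hardness was applied to scheduling by Bansal and Khot [2], and geometrically growing time scales are central to the job shop lower bounds of Mastrolilli and Svensson [14]. To our knowledge, the path inequalities of Section 3 and the construction of Section 4 are new.

## 2 Preliminary Results – Two Obstacles

This section explains why our algorithm needs both duplication and slack in the budget.

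### 2.1 No Duplication

We use Min-Rep in the following form. We are given a set $\{1,\dots,u\}$ and a family of *demands*, each a nonempty list of two-element subsets. The task is to find a smallest set $X$ that contains a pair from every demand. For every $\gamma>0$, this has no $2^{(\log N)^{1-\gamma}}$-approximation on inputs of size $N$, unless $\mathrm{NP}\subseteq\mathrm{QP}$ [10].

Create a chain of jobs $B_0,\dots,B_u$. For each demand with pairs $P_1,\dots,P_r$, create jobs $w_0,\dots,w_r$, add an edge $(\mathcal S,w_0)$ of delay $u+1$, and set $p_s(w_r)=u+1$. For each $i\in\{1,\dots,r\}$ and $a\in P_i$, create two new jobs $f,g$ with these edges:

- $(w_{i-1},f)$ and $(w_i,g)$ of delay $u+1$;
- $(f,g)$ of delay $1$;
- $(B_{a-1},f)$ and $(g,B_a)$ of delay $0$.

Given a solution $X$, choose a pair $P_i\subseteq X$ in each demand. Put $w_0,\dots,w_{i-1}$ on the server and $w_i,\dots,w_r$ on the cloud. Put each $f$ and $g$ on the same side as its predecessor among these jobs. A positive delay then occurs between $B_{a-1}$ and $B_a$ only if $a\in X$, so makespan $|X|$ is achievable.

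Conversely, take a schedule without duplication of makespan $T\le u$. In each demand, $w_0$ is on the server and $w_r$ is on the cloud, so some $w_{i-1}$ and $w_i$ are on different sides. The attached jobs $f$ and $g$ are then on different sides as well. Hence the elements $a$ for which $B_a$ finishes at least one time unit after $B_{a-1}$ form a solution of size at most $T$. For $T>u$, the whole ground set is such a solution. We obtain:

**Theorem 1.** *Let $\gamma>0$. Unless $\mathrm{NP}\subseteq\mathrm{QP}$, the makespan in $SCS$ has no polynomial-time $2^{(\log n)^{1-\gamma}}$-approximation, even if every schedule has cost $0$.*

### 2.2 A Strict Budget

Almost-ETH states that 3SAT on $N$ variables cannot be decided in time $O(2^{N^{1-\delta}})$ for any $\delta>0$. Under this hypothesis, Manurangsi [13, Theorem 1] proves the following for every $\delta\in(0,1)$. No polynomial-time algorithm distinguishes graphs $(V,F)$ with a $k$-clique from graphs in which all $k$-vertex subgraphs have density at most $2^{-(\log|V|)^{1-\delta}}$. Here density is the number of edges divided by $\binom k2$.

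We may assume $k\ge2$ and $|F|\ge\binom k2$. Each vertex becomes a job with $p_s=1$ and $p_c=0$. Each edge becomes a job with $p_s=0$ and $p_c=1$, preceded by its two endpoints with delay $|V|$. The budget is $|F|-\binom k2$.

If there is a $k$-clique, process its vertices and edges on the server. Process all vertex jobs and the remaining edge jobs on the cloud. This meets the budget and has makespan $k$.

Conversely, a schedule within the budget has at least $\binom k2$ edge jobs on the server. If its makespan is $T$, these edges have $k'\le T$ endpoints. This is trivial for $T\ge|V|$, and otherwise every endpoint needs a server copy. Clearly $k'\ge k$, and a random set of $k$ endpoints has expected density at least $\binom k2/\binom{k'}2\ge k^2/(2T^2)$. In the sparse case this gives $2(T/k)^2\ge2^{(\log|V|)^{1-\delta}}$. Since $n=O(|V|^2)$, the choice $\delta=\gamma/2$ yields:

**Theorem 2.** *Let $\gamma\in(0,1)$. Under Almost-ETH, the makespan in $SCS^{dup}$ has no polynomial-time $2^{(\log n)^{1-\gamma}}$-approximation that stays within the budget.*

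## 3 A Logarithmic Approximation for Arbitrary Task Graphs

Recall that $\kappa$ is the minimum of $\lceil\log n\rceil+2$ and the number of distinct positive delays.

**Theorem 3.** *There is a polynomial-time algorithm that takes an instance of $SCS^{dup}$, a deadline $d$, a budget $b$ and a rational $\varepsilon\in(0,1]$, and does one of the following.*

1. *It correctly reports that no schedule with duplication has makespan at most $d$ and cost at most $b$.*
2. *It returns a schedule with duplication of makespan at most $(24\kappa+19)\,d/\varepsilon$ and cost at most $(1+\varepsilon)b$.*

The idea is as follows. Suppose that job $j$ first finishes on side $\ell$, and that some ancestor of $j$ has no copy there. Then a delay is paid on every path from that ancestor to $j$. Earliest completion times are monotone along a path, so one edge per order of magnitude of the delays is enough to detect this. We write this observation as a linear inequality and select copies by threshold rounding. If the selected copies only allow a slow schedule, a critical path yields a violated inequality.

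### 3.1 The Linear Program

Number the jobs $1,\dots,n$ in topological order. To avoid a special case, give the source a fictitious predecessor $0$ with $c(0,\mathcal S)=0$. It has no copies, and we fix $t_0=0$.

The variable $t_j$ stands for the earliest completion time of a copy of $j$. The variable $x_j^\ell$ indicates that this copy is on side $\ell$, and $y_j^\ell$ indicates that $j$ has a copy on side $\ell$. We fix $y^c_{\mathcal S}=y^c_{\mathcal T}=0$ and omit these two from the cost. The basic constraints are

$$x_j^s+x_j^c=1,\qquad 0\le x_j^\ell\le y_j^\ell\le1,\qquad 0\le t_j\le d\qquad\text{for all } j,\ell, \tag{1}$$

$$t_i\le t_j\qquad\text{for all }(i,j)\in E, \tag{2}$$

$$\sum_j p_s(j)\,y_j^s\le d,\qquad \sum_j p_c(j)\,y_j^c\le b. \tag{3}$$

Let $P=(v_r,\dots,v_1,v_0)$ with $r\ge0$ be a directed path in $G$ whose delays $c_k=c(v_k,v_{k-1})$ are all positive. Note that we index it backwards from its last job. For an integer $a\ge0$, let $k(a)$ be the largest $k$ with $2^a\le c_k<2^{a+1}$ and $c_k\le d$, if there is one. Define the linear form

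$$\Gamma_P(t)=\sum_{a:\ k(a)\text{ exists}}\frac{t_{v_0}-t_{v_{k(a)}}}{2^a}.$$

For each such path and each side $\ell$, we require

$$x_{v_0}^\ell\le\Gamma_P(t)+y_{v_r}^\ell. \tag{4}$$

Suppose in addition that all jobs of $P$ may run on side $\ell$ and that $p_\ell(P)=\sum_{k=0}^r p_\ell(v_k)$ is positive. Then, for each direct predecessor $i$ of $v_r$ (possibly $i=0$), we require

$$x_{v_0}^\ell\le\Gamma_P(t)+\frac{t_{v_0}-t_i}{p_\ell(P)}. \tag{5}$$

**Lemma 1.** *If a schedule with duplication has makespan at most $d$ and cost at most $b$, then (1)–(5) are feasible.*

*Proof.* Give the variables their intended values, breaking ties for $x$ arbitrarily. Constraints (1)–(3) hold, and all terms on the right of (4) and (5) are nonnegative. We may therefore assume $x^\ell_{v_0}=1$ and $\Gamma_P(t)<1$.

Let $W_k=\sum_{h<k}p_\ell(v_h)$. We show by induction that $v_k$ has a copy on side $\ell$ that finishes by time $t_{v_0}-W_k$. For $k=0$ this follows from $x^\ell_{v_0}=1$.

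For $k\ge1$, the copy of $v_{k-1}$ on side $\ell$ starts by time $t_{v_0}-W_k$. Suppose that the edge $(v_k,v_{k-1})$ is served remotely for this copy. Then $t_{v_0}-t_{v_k}\ge c_k$, and in particular $c_k\le d$. For $a=\lfloor\log c_k\rfloor$ we have $k(a)\ge k$, so (2) gives $t_{v_0}-t_{v_{k(a)}}\ge c_k\ge2^a$. This contradicts $\Gamma_P(t)<1$. The edge is thus served locally, which completes the induction.

The case $k=r$ gives $y^\ell_{v_r}=1$, and hence (4). Moreover, this copy of $v_r$ starts by time $t_{v_0}-p_\ell(P)$. So $t_i\le t_{v_0}-p_\ell(P)$ for each direct predecessor $i$ of $v_r$, which gives (5). ∎

### 3.2 Rounding the Linear Program

Let $(x,y,t)$ satisfy (1)–(3). Set $\eta=\varepsilon/6$ and $\alpha=(4\kappa+2)/\eta$, and select the copies

$$Y^s=\{j: y_j^s\ge\eta\},\qquad Y^c=\{j: y_j^c\ge1-3\eta\}.$$

The *home side* of $j$ is the server if $x_j^s\ge2\eta$. Otherwise it is the cloud, and $x_j^c>1-2\eta$. In both cases, the home side $\ell$ of $j$ satisfies

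$$j\in Y^\ell,\qquad x_j^\ell>\eta,\qquad x_j^\ell-y_v^\ell>\eta\ \text{ for all } v\in\mathcal J\setminus Y^\ell. \tag{$*$}$$

Next we compute the earliest completion times of the selected copies, ignoring for now that the server is sequential. Put $\tau(0)=0$, and put $A^\ell(j)=\infty$ if $j\notin Y^\ell$, including $j=0$. All other values are given by

$$A^\ell(j)=p_\ell(j)+\max_{i}\ \min\{A^\ell(i),\ \tau(i)+c(i,j)\},\qquad \tau(j)=\min\{A^s(j),A^c(j)\}, \tag{6}$$

where $i$ ranges over the direct predecessors of $j$. By $(*)$, every $\tau(j)$ is finite.

**Lemma 2.** *If $\tau(\mathcal T)>(\alpha+1)d$, then a violated inequality (4) or (5) can be found in polynomial time.*

*Proof.* Let $j$ be the first job with $\tau(j)>\alpha t_j+jd/n$. Such a job exists, because the sink has this property. Let $\ell$ be the home side of $j$.

We walk backwards from $v_0=j$. Given $v_{k-1}\in Y^\ell$, let $v_k$ attain the maximum in the definition of $A^\ell(v_{k-1})$. Write $c_k=c(v_k,v_{k-1})$ and $W_k=\sum_{h<k}p_\ell(v_h)$. Stop at the first index $r\ge1$ with $c_r\le W_r$ or $v_r\notin Y^\ell$. This happens at the latest at the fictitious job $0$, where $c_r=0$.

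Fix $k\in\{1,\dots,r\}$. In (6), bound the minimum by its first argument for $k-1$ steps, and then by its second argument. This gives
$$\tau(j)\le A^\ell(j)\le W_k+c_k+\tau(v_k).$$
By the choice of $j$, we also have $\tau(v_k)\le\alpha t_{v_k}+(j-1)d/n$. Therefore

$$W_k+c_k>\alpha\,(t_j-t_{v_k})+d/n. \tag{7}$$

Call an index $k$ *long* if $c_k>W_k$. All indices $k<r$ are long. For a long index, (7) implies
$$c_k>\frac d{2n}\qquad\text{and}\qquad t_j-t_{v_k}<\frac{2c_k}\alpha.$$
Consider a path $P=(v_h,\dots,v_0)$ whose indices $1,\dots,h$ are all long. The delays that contribute to $\Gamma_P$ lie in $(d/(2n),d]$, so $\Gamma_P$ has at most $\kappa$ terms. The term for $a$ is less than $2\cdot2^{a+1}/(\alpha2^a)=4/\alpha$. Hence $\Gamma_P(t)\le4\kappa/\alpha$.

*Case 1: $r$ is long.* Then $v_r$ is a real job outside $Y^\ell$. For $P=(v_r,\dots,v_0)$, property $(*)$ gives $\Gamma_P(t)<\eta<x_j^\ell-y^\ell_{v_r}$. So (4) is violated.

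*Case 2: $r$ is not long.* Then (7) gives $2W_r>\alpha(t_j-t_{v_r})\ge0$. Take $P=(v_{r-1},\dots,v_0)$ and $i=v_r$. All jobs of $P$ lie in $Y^\ell$, and $p_\ell(P)=W_r>0$. The right side of (5) is less than $(4\kappa+2)/\alpha=\eta<x_j^\ell$. So (5) is violated. ∎

It remains to restore the capacity of the server.

**Lemma 3.** *In polynomial time one can construct a valid schedule with cost at most $(1+\varepsilon)b$ and makespan at most $\tau(\mathcal T)+d/\eta$.*

*Proof.* By (3), the copies in $Y^s$ have total processing time at most $d/\eta$. Those in $Y^c$ cost at most $b/(1-\varepsilon/2)\le(1+\varepsilon)b$.

For each $j\in Y^\ell$ and each $(i,j)\in E$, we fix a *supplier*. If $A^\ell(i)\le\tau(i)+c(i,j)$, it is the copy of $i$ on side $\ell$, with lag $0$. Otherwise $\tau(i)$ is attained on the other side, and the supplier is the copy there, with lag $c(i,j)$. By (6), the processing times and lags on any chain of suppliers ending at the sink add up to at most $\tau(\mathcal T)$. Discard all copies that lie on no such chain. Every job keeps a copy, since every job has a path to the sink.

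Call a copy *ready* once its suppliers have finished and their lags have passed. Start each cloud copy as soon as it is ready. Whenever the server is free and one of its copies is ready, start such a copy. The resulting schedule is valid.

Now go back from the sink to the source, always to a supplier that determined when the current copy became ready. The processing times and lags on this chain cover at most $\tau(\mathcal T)$ time. At every other moment, a server copy on the chain is ready and waiting, so the server is busy. These moments add up to at most $d/\eta$. ∎

*Proof of Theorem 3.* Given a rational point, first check (1)–(3). If they hold, compute (6), and apply Lemma 2 if $\tau(\mathcal T)>(\alpha+1)d$ and Lemma 3 otherwise. This routine returns either a violated inequality or a schedule. Such a schedule has cost at most $(1+\varepsilon)b$ and makespan at most
$$(\alpha+1+1/\eta)\,d\le(24\kappa+19)\,d/\varepsilon.$$

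Every inequality in (1)–(5) has polynomial encoding length. With a separation oracle, the ellipsoid method therefore finds a point of the polytope, or certifies that it is empty, in polynomial time [8, Chapter 6]. We use our routine as the oracle and stop as soon as it returns a schedule. Until then, all its answers are correct separations. If the method returns a feasible point, the routine must produce a schedule on that point. If it certifies emptiness, Lemma 1 shows that no schedule meets both $d$ and $b$. ∎

**Corollary 1.** *For $\varepsilon\in(0,1]$, the following schedules with duplication can be computed in polynomial time.*

1. *Given a budget $b$: cost at most $(1+\varepsilon)b$, and makespan at most $(24\kappa+19)/\varepsilon$ times the optimum for $b$.*
2. *Given a feasible deadline $d$: makespan at most $(24\kappa+19)d/\varepsilon$, and cost at most $1+\varepsilon$ times the optimum for $d$.*
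3. *Without a budget: makespan at most $24\kappa+19=O(\log n)$ times the optimum.*

*Proof.* For the first claim, use binary search on $\{0,\dots,\sum_jp_s(j)\}$ to find a value $d$ for which the algorithm returns a schedule, and such that either $d=0$ or it reports infeasibility for $d-1$. This $d$ is at most the optimum. The second claim follows by the same search on $b$. For the third, take $\varepsilon=1$ and a budget that pays for all cloud copies. ∎

## 4 An Almost Matching Lower Bound

The algorithm loses an additive constant in its approximation factor for each order of magnitude of the delays. We now show that this loss is essentially unavoidable.

**Theorem 4.** *Let $\gamma\in(0,1)$. The following holds for makespan minimization in $SCS^{dup}$, even if $p_c(j)=0$ for all jobs other than the source and the sink.*

1. *Unless $\mathrm{NP}\subseteq\mathrm{QP}$, there is no polynomial-time $(\log n)^{1-\gamma}$-approximation.*
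2. *For every sufficiently large constant $\kappa$, approximation within $\kappa^{1-\gamma}$ is NP-hard on instances with at most $\kappa$ distinct positive delays.*

We first describe the idea. The basic gadget is a path with $L$ geometrically decreasing delays. It starts at a *key job* and ends at a job that must run on the server. A schedule either spends server time on a copy of the key job or pays one of the $L$ delays.

Gadgets are indexed by a clock and by the positions of $L$ tokens in a digraph. Paying the $a$-th delay corresponds to moving the $a$-th token. In the yes-case, almost every gadget has a token on a marked node, while each single token visits marked nodes only rarely. The paid delays can then be spread over the $L$ scales, where they largely overlap. In the no-case, the tokens can stay among gadgets whose key job has no server copy, whichever delays are paid. The delays then add up.

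### 4.1 A Labeled Digraph

We start from the following result.

**Theorem 5** (Guruswami and Lee [9]). *For all integers $Q,k\ge2$ and every $\delta>0$, it is NP-hard to distinguish the following cases for a $Qk$-uniform hypergraph with vertex set $V$.*

- *Yes: $V$ has a $k$-coloring in which every hyperedge contains each color at least $Q-1$ times.*
- *No: every set of vertices of measure at least $\delta$ contains a hyperedge.*

We write $\mu$ for the probability measure on $V$ and for its product measures. Our arguments work for the uniform measure as well as for rational vertex weights.

Fix a power of two $k\ge16$ with $k/8\ge(4k)^{1-\gamma/2}$. We apply Theorem 5 with
$$Q=k,\qquad \delta=k^{-2q},\qquad\text{where } q=\log(2k^2).$$
Let $N$ be the size of the hypergraph. In the yes-case, the heaviest color class $I_0$ has $\mu(I_0)\ge1/k$. It occupies at most $k^2-(k-1)^2\le2k$ of the $k^2$ positions of any hyperedge.

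For an integer $m$ to be chosen later, put
$$U=V^m,\qquad B=(2k)^m,\qquad K=(k/4)^m,\qquad M=BK=(k^2/2)^m.$$
Constants in the $O$-notation may depend on $k$. We write $[\cdot]$ for the indicator of a statement.

**Lemma 4.** *In time $N^{O(m)}$ one can construct a digraph $H$ with a label $\lambda(h)\in U$ for each node $h$, such that the following holds.*

- *In the yes-case, there are a set $I\subseteq U$ with $\mu(I)\ge k^{-m}$ and values $\psi(h)\in[0,2B]$, all multiples of $1/K$, such that every arc $(h,h')$ satisfies*
$$\psi(h)-\psi(h')\ge[\lambda(h)\in I]-1/K. \tag{8}$$
- *In the no-case, for every $S\subseteq U$ with $\mu(S)\ge k^{-2m}$, there is a directed cycle in $H$ whose labels all lie in $S$.*

*Proof.* Let $\Sigma$ be a partial order that is a disjoint union of chains. It has one chain of $k^2$ elements for each hyperedge, labeled by the vertices of that hyperedge. It also has a one-element chain for each vertex, labeled by that vertex.

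Order $\Sigma^m$ lexicographically: $u<u'$ if, at the first position where the words differ, the letter of $u$ is smaller in $\Sigma$. Labeling letter by letter gives each word a label in $U$.

The nodes of $H$ are the pairs $(u,i)\in\Sigma^m\times\{1,\dots,M\}$, and $(u,i)$ has the label of $u$. For $i<M$ and $u<u'$, there is an arc from $(u,i)$ to $(u',i+1)$. In addition, there is an arc from every $(u,M)$ to every $(u',1)$.

*Yes-case.* Let $I=I_0^m$. The first letters of a chain in $\Sigma^m$ form a chain in $\Sigma$, so at most $2k$ of them have labels in $I_0$. Words of the chain with the same first letter give a chain in $\Sigma^{m-1}$. By induction, every chain in $\Sigma^m$ has at most $B$ words with labels in $I$.

Let $\beta(u)\le B$ be the largest number of such words on a chain with smallest element $u$. Put $\psi(u,i)=\beta(u)+i/K$, which lies in $[0,2B]$. For $u<u'$ we have $\beta(u)\ge\beta(u')+[\lambda(u)\in I]$. This proves (8) for the arcs of the first kind. For the second kind, use $\psi(u,M)\ge[\lambda(u)\in I]+B$ and $\psi(u',1)\le B+1/K$.

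*No-case.* For $S\subseteq V^i$, let $f(S)$ be the largest size of a chain in $\Sigma^i$ with all labels in $S$. For $i\ge1$ and $v\in V$, let $S_v=\{r\in V^{i-1}:(v,r)\in S\}$. The one-element chains of $\Sigma$ give $f(S)\ge f(S_v)$ for every $v$. Concatenating chains gives $f(S)\ge\sum_{v\in e}f(S_v)$ for every hyperedge $e$.

Consequently, the set $\{v:f(S_v)>f(S)/k^2\}$ contains no hyperedge, and its measure is less than $\delta$. Thus
$$\sum_{v\in V}\mu(v)f(S_v)^q\le(k^{-2q}+\delta)f(S)^q=2k^{-2q}f(S)^q.$$
For $i=0$ we have $f(S)=\mu(S)\in\{0,1\}$. Induction now gives $f(S)^q\ge(k^{2q}/2)^i\mu(S)$. If $i=m$ and $\mu(S)\ge k^{-2m}$, then
$$f(S)^q\ge\frac{k^{2qm}}{(2k^2)^m}=\frac{k^{2qm}}{2^{qm}}=M^q.$$
So there is a chain $u_1<\dots<u_M$ with labels in $S$, and $(u_1,1),\dots,(u_M,M)$ is the required cycle. ∎

### 4.2 The Task Graph

Let $L=\lceil k^m\ln(2K)\rceil=O(mk^m)$. We assume that $m\ge2$ is large enough that $2L+2\le(4k)^m\le k^{2m}$. Put
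$$\rho_a=(5M)^a\quad(0\le a\le L),\qquad \Theta=(5M)^{L+1}.$$

A *state* is a tuple $\sigma=(\theta,h_1,\dots,h_L)$ with a clock value $\theta\in\{1,\dots,\Theta\}$ and nodes $h_a$ of $H$. Its label is $\lambda(\sigma)=(\lambda(h_1),\dots,\lambda(h_L))\in U^L$. For $a\in\{1,\dots,L\}$, a state $\sigma'=(\theta',h'_1,\dots,h'_L)$ is an *$a$-step* of $\sigma$ if
$$\theta'=\theta-\rho_a,\qquad (h_a,h_a')\text{ is an arc of }H,\qquad h_i'=h_i\ \text{ for all } i>a.$$
The nodes $h_i'$ with $i<a$ are unrestricted.

For each $r\in U^L$, create a key job $z_r$ with $p_s(z_r)=2\Theta\mu(r)$. For each state $\sigma$, create jobs $w_{\sigma,L},\dots,w_{\sigma,0}$. All other processing times are $0$. Each state $\sigma$ contributes the following edges.

| Edge | Delay |
|---|---|
| $(z_{\lambda(\sigma)},\,w_{\sigma,L})$ | $\Theta$ |
| $(w_{\sigma,a},\,w_{\sigma,a-1})$ for $1\le a\le L$ | $\rho_a$ |
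| $(\mathcal S,\,w_{\sigma,0})$ | $\Theta$ |
| $(w_{\sigma',0},\,w_{\sigma,a})$ for $1\le a\le L$ and each $a$-step $\sigma'$ of $\sigma$ | $0$ |

The graph is acyclic, since edges between different states lead to a larger clock value. We work with rational times. Multiplying everything by $K$ and by a common denominator of the values $\mu(r)$ makes all of them integral.

**Lemma 5.** *In the yes-case, there is a schedule with makespan at most $4\Theta/K$.*

*Proof.* Take $I$ and $\psi$ from Lemma 4. Call level $a$ of a state *marked* if $\lambda(h_a)\in I$, and define
$$T(\sigma)=\frac{\Theta+2\theta}{K}+\sum_{a=1}^L\rho_a\psi(h_a).$$
The sum is at most $4B\rho_L$, and $\Theta/K=5B\rho_L$. Hence $\rho_L\le\Theta/K\le T(\sigma)\le4\Theta/K$.

Let $\sigma'$ be an $a$-step of $\sigma$. We have $\rho_a/K=5B\rho_{a-1}$ and $\sum_{i<a}\rho_i\le2\rho_{a-1}$. Together with (8), this gives

$$\begin{aligned}T(\sigma)-T(\sigma')&\ge\frac{2\rho_a}K+\rho_a\Big([a\text{ marked in }\sigma]-\frac1K\Big)-2B\sum_{i<a}\rho_i\\&\ge\rho_a\,[a\text{ marked in }\sigma]+\rho_{a-1}.\end{aligned} \tag{9}$$

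Let $T_a(\sigma)$ be the maximum of $T(\sigma')$ over all $i$-steps $\sigma'$ of $\sigma$ with $i\ge a$, or $0$ if there is none. By (9), we have $T_L(\sigma)\le\dots\le T_1(\sigma)\le T(\sigma)$. Moreover,

$$T_a(\sigma)+\rho_a\le T(\sigma)\qquad\text{if level } a \text{ of }\sigma\text{ is marked.} \tag{10}$$

Indeed, for $a$-steps this follows from the first term in the last line of (9). For $i$-steps with $i>a$ it follows from $\rho_{i-1}\ge\rho_a$. If there are no such steps, it follows from $T(\sigma)\ge\rho_L$.

We now define the schedule.

- The source and a cloud copy of every key job run at time $0$.
- The key jobs $z_r$ with $r\in(U\setminus I)^L$ also run on the server, consecutively from time $0$. They finish by time $2\Theta(1-k^{-m})^L\le\Theta/K$.
- For $a\ge1$, a cloud copy of $w_{\sigma,a}$ runs at time $T_a(\sigma)$.
- If $\sigma$ has a marked level, we choose one, say $a$, and run $w_{\sigma,a-1},\dots,w_{\sigma,0}$ on the server at time $T(\sigma)$. Otherwise we run all of $w_{\sigma,L},\dots,w_{\sigma,0}$ on the server at time $T(\sigma)$.
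- The sink runs at time $4\Theta/K$.

All server copies after the key jobs have length $0$, so condition a) holds.

For the cloud copies of the jobs $w_{\sigma,a}$, the path edges are served locally, and the edges from other states have delay $0$ and are served in time by the definition of $T_a(\sigma)$. For the server copies, the edges from $\mathcal S$ and from other states are served locally. The only path edge that needs an argument is the one entering the first server copy. If a marked level was chosen, this edge is served remotely by (10). Otherwise $\lambda(\sigma)\in(U\setminus I)^L$, and it is served locally by the server copy of the key job. All remaining edges leave the source or enter the sink and have delay $0$. So condition b) holds. ∎

**Lemma 6.** *In the no-case, every schedule with duplication has makespan at least $\Theta$.*

*Proof.* Suppose that a schedule has makespan less than $\Theta$. Then no edge of delay $\Theta$ is served remotely. Let $t(j)$ be the earliest completion time of a copy of $j$. Let $Z\subseteq U^L$ be the set of all $r$ such that $z_r$ has no server copy. The server load is $2\Theta(1-\mu(Z))<\Theta$, so $\mu(Z)>1/2$.

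*A delay is paid whenever $\lambda(\sigma)\in Z$.* Because of its edge from the source, $w_{\sigma,0}$ has only a server copy. Because of its edge from the key job, $w_{\sigma,L}$ has no server copy. Follow the path backwards from the server copy of $w_{\sigma,0}$ until the first edge that is not served locally. This gives a level $a$ with

$$t(w_{\sigma,0})\ge t(w_{\sigma,a})+\rho_a. \tag{11}$$

*Good states.* For $1\le a\le L+1$, call a tuple $(r_a,\dots,r_L)$ of elements of $U$ *rich* if
$$\mu\{(r_1,\dots,r_{a-1}):(r_1,\dots,r_L)\in Z\}\ge\frac a{2L+2}.$$
The empty tuple, for which $a=L+1$, is rich. A rich tuple with $a=1$ belongs to $Z$.

For a rich tuple $\pi=(r_{a+1},\dots,r_L)$ with $a\ge1$, let $S(\pi)$ be the set of all $r_a$ such that $(r_a,\pi)$ is rich. Averaging over $r_a$ gives
$$\frac{a+1}{2L+2}\le\mu(S(\pi))+\frac a{2L+2}.$$
Thus $\mu(S(\pi))\ge1/(2L+2)\ge k^{-2m}$. By Lemma 4, we can fix a cycle $D(\pi)$ of $H$ with all labels in $S(\pi)$.

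Call a state *good* if, successively for $a=L,\dots,1$, the node $h_a$ lies on $D(\lambda(h_{a+1}),\dots,\lambda(h_L))$. Each of these conditions makes the next tuple rich, so the definition is meaningful. It also follows that good states have labels in $Z$ and exist for every clock value.

If $\sigma$ is good and $\theta>\rho_a$, then $\sigma$ has a good $a$-step. To obtain it, move $h_a$ to the next node of its cycle. Then choose $h'_{a-1},\dots,h'_1$ one after another on the cycles prescribed for them.

*The delays add up.* We show by induction on $\theta$ that $t(w_{\sigma,0})\ge\theta$ for every good state $\sigma$. Take $a$ as in (11). If $\theta\le\rho_a$, the claim is immediate. Otherwise let $\sigma'$ be a good $a$-step of $\sigma$. Since $w_{\sigma',0}$ precedes $w_{\sigma,a}$, we get
$$t(w_{\sigma,0})\ge t(w_{\sigma',0})+\rho_a\ge(\theta-\rho_a)+\rho_a=\theta.$$
A good state with $\theta=\Theta$ now contradicts the assumption on the makespan. ∎

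*Proof of Theorem 4.* By Lemmas 5 and 6, the optimal makespans in the two cases differ by a factor of at least
$$K/4\ge(k/8)^m\ge(4k)^{m(1-\gamma/2)}.$$
The instance has $n=2+|U|^L+(L+1)\,\Theta\,|H|^L$ jobs, where $|H|$ is the number of nodes of $H$. Both $n$ and the construction time are $N^{O(mL)}$.

For the first claim, choose $m=\lceil\log\log N\rceil$. Then $\log n=O(m^2k^m2^m)$, which is at most $(4k)^m$ for large $N$. Since $(4k)^m$ is polylogarithmic in $N$, the reduction takes quasi-polynomial time. The gap exceeds $(\log n)^{1-\gamma}$, so an approximation within this factor would imply $\mathrm{NP}\subseteq\mathrm{QP}$.

For the second claim, let $m$ be the largest integer with $(4k)^m\le\kappa$. The reduction then takes polynomial time and uses $L+1\le\kappa$ distinct positive delays. Its gap is at least $(\kappa/(4k))^{1-\gamma/2}$, which exceeds $\kappa^{1-\gamma}$ for large $\kappa$. ∎

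## 5 Other Machine Models

We close by varying the cloud in two directions.

### 5.1 Two Unrelated Machines

Suppose that the cloud is replaced by a second sequential machine and that there is no budget. This is the problem $R2\mid prec,c_{ij},dup\mid C_{\max}$.

**Corollary 2.** *Makespan minimization on two unrelated machines with precedence constraints, edge-dependent delays and duplication has a polynomial-time $O(\log n)$-approximation. Unless $\mathrm{NP}\subseteq\mathrm{QP}$, it has no polynomial-time $(\log n)^{1-\gamma}$-approximation for any $\gamma\in(0,1)$.*

*Proof.* Add a source and a sink, and treat the second machine as the cloud. A schedule of makespan $d$ has cost at most $d$, so we run the algorithm of Theorem 3 with $b=d$ and $\varepsilon=1$. In Lemma 3 we now use list scheduling on both machines. The additional waiting time is at most the load of the second machine, which is at most $2d$. Binary search on $d$ completes the algorithm.

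In the instances of Theorem 4, all cloud copies have length $0$ and therefore fit on one machine. Giving the source and the sink length $\Theta$ on that machine preserves Lemmas 5 and 6. ∎

### 5.2 Two Clouds

Section 7 of [11] allows several clouds, with delays that depend on the edge and on the ordered pair of contexts (the server or a particular cloud). With duplication, a job may have a copy in each context. A copy may use any copy of a predecessor after the corresponding delay. In this model, Theorem 3 has no analogue.

**Theorem 6.** *Let $\gamma>0$, and consider two clouds with duplication and context-dependent delays. Unless $\mathrm{NP}\subseteq\mathrm{QP}$, no polynomial-time algorithm finds, for every feasible deadline $d$, a schedule of makespan at most $nd$ whose cost is within $2^{(\log n)^{1-\gamma}}$ of the optimum for $d$.*

*Proof.* Write the condition that $X$ solves a Min-Rep instance as a monotone circuit with binary AND and OR gates and one input per element. Use this circuit as the task graph, with $d=1$. Inputs have processing time and cost $1$ on either cloud. Gates cost nothing, and the output gate has server time $n+1$.

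Both edges into an AND gate have delay $n+1$ from the server to either cloud. For $i\in\{1,2\}$, the $i$-th edge into an OR gate has delay $n+1$ from the server to cloud $i$. All other times and delays are $0$.

In a schedule of makespan at most $n$, call a job *true* if it has a copy on some cloud. The output is true. A true AND gate has two true predecessors, and a true OR gate has at least one. So the true inputs form a solution, and their number is at most the cost.

Conversely, evaluate the circuit on a solution $X$. Put the inputs and AND gates of value $1$ on cloud 1. Put each OR gate of value $1$ on a cloud $i$ such that its $i$-th predecessor has value $1$. Put all other jobs on the server. This gives makespan $1$ and cost $|X|$. The claim now follows from the hardness of Min-Rep. ∎

## 6 Future Work

**The exact factor.** A gap remains between $(\log n)^{1-\gamma}$ and $O(\log n)$. It would be interesting to know whether $O(\log n/\log\log n)$ is achievable, and whether the first part of Theorem 4 holds assuming only $\mathrm P\ne\mathrm{NP}$.

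**Duplication as resource augmentation.** Theorem 4 compares against an optimum that duplicates jobs. It does not exclude a constant factor for an algorithm that duplicates jobs but is compared with the optimum of $SCS$.

**Strict budgets.** Theorem 2 relies on strongly unrelated processing times. We do not know whether slack in the budget is still needed when $p_s=p_c$.
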